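# Breakpoint Analysis of the Proximal Gradient Path in Mass-Matrix Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal trust-region methods build their Cauchy point from the proximal gradient path. For a weighted $\ell^1$ penalty on $\mathbb R^n$ and a lumped mass matrix, this path has at most $2n$ breakpoints. We ask how many it can have for the consistent mass matrix of linear finite elements, which changes the squared norm by a factor of at most four. There are three regimes. *(i)* On every one-dimensional mesh, the worst case for the lumped $L^1$ norm is at least quadratic and at most cubic in $n$. *(ii)* On the same meshes, the worst case over all weights is $n^{\Theta(\log n)}$. This is also the worst case for Lasso paths with a positive definite tridiagonal Gram matrix. *(iii)* On the uniform triangulation of a square, the worst case is $2^{\Theta(n)}$ for every choice of weights, and minimizing a convex trust-region model along the path is NP-hard.

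## 1. Introduction

This paper concerns the proximal gradient path
$$
\bar x(r):=\operatorname{Prox}_{r\phi}(x-rg),\quad r>0,\qquad\text{where}\qquad \phi(y):=\sum_{i=1}^n w_i|y_i|. \tag{1.1}
$$
Here $x,g\in\mathbb R^n$, the weights $w_i$ are positive, and the proximity operator is taken in the inner product $\langle x,y\rangle=x^\top My$. The path is piecewise affine. In the trust-region method of Baraldi and Kouri [1], $x$ is the current iterate, $g$ is the gradient of the smooth part of the objective, and the Cauchy point is selected along (1.1).

Baraldi, Kouri and Maia [2, 13] extend that method to inexact proximity operators. In one of their two applications, $M$ is a finite-element mass matrix and $\phi$ is the *lumped $L^1$ norm*, meaning that $w=\beta M\mathbf 1$ for some $\beta>0$ [2, Section 5.1]. They evaluate (1.1) by iterating in the inner product of the lumped matrix $D=\operatorname{diag}(M\mathbf 1)$. For linear elements in one or two dimensions, $M\preceq D\preceq 4M$ [19]. A single point of the path therefore costs only $O(n)$ operations per digit.

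We ask whether the path as a whole is also nearly as simple for $M$ as for $D$. In a diagonal inner product, each coordinate of (1.1) has at most two breakpoints. A quadratic model can then be minimized along the path one segment at a time, as in the classical Cauchy search for bound constraints [4, 6]. For the consistent mass matrix, we prove the following bounds on the worst-case number of breakpoints.

| Mesh | Weights | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| any mesh of an interval | lumped $L^1$ norm | $n^2/4$ | $n(n+1)(n+5)/3$ | 3.4 |
| any mesh of an interval | worst choice | $n^{(1/2-o(1))\log_2 n}$ | $n^{\log_2 n+O(1)}$ | 3.6, 3.9 |
| uniform mesh of a square | every choice | $2^{n/9-O(\sqrt n)}$ | $3^n$ | 4.3 |

In the last case, exact minimization of a convex model along the path is NP-hard (Theorem 4.4). This supports the use in [1, 2] of Cauchy points that only require sufficient decrease.

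For $g=0$, the path (1.1) is a weighted Lasso regularization path. Mairal and Yu [14] show that such a path can have $(3^n+1)/2$ segments, and Gärtner, Jaggi and Maria [9] give an exponential example for support vector machines. Both constructions choose the matrix, whereas here it is prescribed, sparse and well conditioned. Our two-dimensional example doubles the path repeatedly, as do [14] and the tent-map networks of [18]. The new step is to find a doubling mechanism inside the standard mass-matrix stencil.

Among problems with a chain structure, the one-dimensional fused Lasso has $O(n)$ breakpoints [11], and its weighted version has $\Theta(n^2)$ in the worst case [3]. Li and Loeliger [12] trace $\ell^1$ paths by message passing and bound the cost per breakpoint. For the Lasso with a general tridiagonal Gram matrix, we know of no earlier subexponential upper bound or superpolynomial lower bound.

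The order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths, where the upper bound is due to Gusfield [10] and the lower bound to Carstensen [5]; see also [8, 16]. We borrow Gusfield's halving strategy and the idea, used in [16], of pairing a recursive copy with a mirrored one. Those results do not apply directly, since (1.1) solves a strictly convex problem on a single chain.

Section 2 fixes notation and proves two general lemmas. Section 3 treats one-dimensional meshes, and Section 4 treats the square and the Cauchy search. Appendix A contains the quadratic lower bound.

## 2. Preliminaries

Throughout, $M\in\mathbb R^{n\times n}$ is symmetric positive definite, $W:=\operatorname{diag}(w)$, and
$$
\operatorname{Prox}_{r\phi}(z):=\operatorname*{arg\,min}_{y\in\mathbb R^n}\Big\{\tfrac12(y-z)^\top M(y-z)+r\phi(y)\Big\}.
$$
We write $\mathbf e_i$ for the coordinate vectors and $\mathbb R_+:=[0,\infty)$. A *breakpoint* of a path is a parameter value that has no neighborhood on which the path is affine. We denote by $\mathcal N(M,w)$ the largest number of breakpoints of (1.1) over all $x,g\in\mathbb R^n$.

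### 2.1. Basic Properties of the Path

Since $\phi$ is positively homogeneous,
$$
\bar x(r)=r\,u(1/r),\qquad\text{where}\quad u(\lambda):=\operatorname{Prox}_{\phi}(z(\lambda))\quad\text{and}\quad z(\lambda):=\lambda x-g .
$$
The breakpoints of $\bar x$ are thus the reciprocals of those of $u$ in $(0,\infty)$, and we work with $u$. A vector $u$ equals $\operatorname{Prox}_\phi(z)$ if and only if $\xi:=M(z-u)$ satisfies
$$
\xi_i=w_i\operatorname{sign}(u_i)\ \text{ if } u_i\ne0,\qquad |\xi_i|\le w_i\ \text{ if } u_i=0. \tag{2.1}
$$
The first lemma lets us count sign vectors in place of breakpoints.

**Lemma 2.1.** *The path $u$ is continuous and piecewise affine, and $\operatorname{sign}u(\lambda)$ is constant on every open interval without breakpoints. If $u$ has $\nu$ breakpoints and $\Sigma$ distinct sign vectors on $(0,\infty)$, then*
$$
(\Sigma-1)/2\le\nu\le\Sigma-1<3^n .
$$

*Proof.* Continuity follows from nonexpansivity. If $\operatorname{sign}u(\lambda)=\sigma$ has support $I$, then (2.1) gives
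$$
u_I(\lambda)=M_{II}^{-1}\big((Mz(\lambda))_I-W_{II}\sigma_I\big). \tag{2.2}
$$
Substituting (2.2) into the remaining conditions gives affine inequalities in $\lambda$. Hence each sign vector occurs on an interval, possibly a single point, on which $u$ is affine. This proves $\nu\le\Sigma-1$.

Now suppose that $u$ is affine on an open interval. If $\operatorname{sign}u_i$ were not constant there, then $u_i$ would cross zero and the continuous function $\xi_i$ would jump by $2w_i$. So each of the $\nu+1$ open pieces and each of the $\nu$ breakpoints contributes one sign vector, and $\Sigma\le2\nu+1$. ∎

### 2.2. Sign-Constrained Quadratic Programs

Two of our examples are easier to describe with constraints than with a penalty. Let $C=C_1\times\dots\times C_n$, where each $C_i$ is $\{0\}$, $\mathbb R_+$, $-\mathbb R_+$ or $\mathbb R$. For an affine map $b:\mathbb R\to\mathbb R^n$, define
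$$
y(t):=\operatorname*{arg\,min}_{y\in C}\Big\{\tfrac12y^\top My-b(t)^\top y\Big\}. \tag{2.3}
$$
Every bounded portion of this path can be reproduced by (1.1), whatever the weights are.

**Lemma 2.2.** *Let $\lambda\mapsto t(\lambda)$ be an affine map that takes $[1,2]$ bijectively onto an interval $J$. For any positive weights $w$, there exist $x,g,o\in\mathbb R^n$ and $\delta>0$ such that*
$$
u(\lambda)=\delta\big(y(t(\lambda))+o\big)\qquad\forall\,\lambda\in[1,2].
$$
*Moreover, $o_i=0$ if $C_i\neq\mathbb R$, and $u_i>0$ on $[1,2]$ if $C_i=\mathbb R$.*

*Proof.* Let $\eta(t):=b(t)-My(t)$. By optimality, $\eta_i=0$ if $C_i=\mathbb R$ or $y_i\ne0$, and $\pm\eta_i\le0$ if $C_i=\pm\mathbb R_+$.

For each $i$ with $C_i=\mathbb R$, choose $o_i$ so that $y_i+o_i>0$ on $J$. Choose $\delta$ so that $\delta|\eta_i|\le w_i$ on $J$ for all $i$. Set $\omega_i=0,1,-1,1$ according as $C_i=\{0\},\mathbb R_+,-\mathbb R_+,\mathbb R$, and define $x$ and $g$ by
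$$
M(\lambda x-g)=\delta\big(b(t(\lambda))+Mo\big)+W\omega . \tag{2.4}
$$
For $u=\delta(y+o)$ we obtain $\xi=W\omega+\delta\eta$, which satisfies (2.1). ∎

## 3. One-Dimensional Meshes

On a mesh with element lengths $h_0,\dots,h_n$, the mass matrix of the interior hat functions is tridiagonal, with $M_{ii}=(h_{i-1}+h_i)/3$ and $M_{i,i+1}=h_i/6$. We use only the following property, which also holds when the boundary nodes are included.

**Assumption 3.1 (One-dimensional mass matrix).** The matrix $M$ is tridiagonal and $c_i:=|M_{i,i+1}|>0$ for $1\le i<n$. With $c_0=c_n=0$, we have $M_{ii}\ge2(c_{i-1}+c_i)$ for all $i$.

In this notation, the lumped $L^1$ norm has weights $w_i=\beta d_i$, where $d_i:=M_{ii}+c_{i-1}+c_i$. Reversing the signs of some coordinates changes neither $\phi$ nor the number of breakpoints. In this section and in Appendix A, we may therefore assume that **the off-diagonal entries of $M$ are nonpositive**.

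We first record the classical form of the inverse (see [15]), together with a decay estimate.

**Lemma 3.2.** *Let Assumption 3.1 hold and set $G:=M^{-1}$. There are positive vectors $\psi$ and $\chi$ with $\psi_{i+1}\ge2\psi_i$ and $\chi_{i+1}\le\chi_i/2$ such that $G_{ij}=\psi_{\min\{i,j\}}\chi_{\max\{i,j\}}$.*

*Proof.* Let $\psi_1=1$ and let $\psi$ solve the first $n-1$ rows of $M\psi=0$. With $\psi_0=0$, row $i$ gives
$$
c_i\psi_{i+1}\ge2c_i\psi_i+c_{i-1}(2\psi_i-\psi_{i-1}),
$$
so $\psi_{i+1}\ge2\psi_i$ by induction. Construct $\chi$ in the same way from the other end.

For fixed $j$, the vector $(\psi_{\min\{i,j\}}\chi_{\max\{i,j\}})_i$ is annihilated by every row of $M$ except row $j$. Since $G_{jj}>0$, it is a positive multiple of column $j$ of $G$. By symmetry, the multiple does not depend on $j$, and we absorb it into $\chi$. ∎

A zero entry of $u$ decouples the entries on its two sides. We call $(I,\sigma)$ a *run* of the path if, for some $\lambda>0$, the set $I$ is a maximal interval of indices on which $u(\lambda)$ is nonzero and $\sigma=\operatorname{sign}u_I(\lambda)$.

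**Lemma 3.3.** *If $M$ is tridiagonal, then the number of breakpoints is at most twice the number of distinct runs.*

*Proof.* Given a run $(I,\sigma)$, let $y^{I,\sigma}(\lambda)$ denote the right-hand side of (2.2). Because $M$ is tridiagonal, $u_I=y^{I,\sigma}$ whenever this run is present. The set
$$
\Lambda(I,\sigma):=\{\lambda\mid\sigma_iy_i^{I,\sigma}(\lambda)>0\ \ \forall\, i\in I\}
$$
is an open interval. It suffices to show that every breakpoint $\lambda_0$ is an endpoint of such an interval.

By (2.2), the sign vectors immediately to the left and right of $\lambda_0$ are different. One of them therefore differs from $\operatorname{sign}u(\lambda_0)$. By continuity, some $u_i$ is nonzero on that side and vanishes at $\lambda_0$. Let $(I,\sigma)$ be the run containing $i$ on that side. Then $\lambda_0$ lies in the closure of $\Lambda(I,\sigma)$, while $y^{I,\sigma}_i(\lambda_0)=0$. ∎

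### 3.1. The Lumped $L^1$ Norm

For these weights, $M^{-1}W$ turns out to be diagonally dominant on every mesh. Diagonal dominance of the inverse Gram matrix is known to make Lasso paths monotone [7]. When $g\neq0$, coordinates can enter and leave the support many times, but their signs remain predictable.

**Theorem 3.4.** *Let Assumption 3.1 hold and let $w=\beta d$. Then*
$$
\Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor\le\mathcal N(M,w)\le\frac{n(n+1)(n+5)}{3}.
$$

*Proof.* The lower bound is Proposition A.1. For the upper bound, set $\theta_i:=(c_{i-1}+c_i)/M_{ii}\le\frac12$ and $y:=Gd\ge0$. Row $i$ of $My=d$ gives $y_i\le1+\theta_i+\theta_i\max_jy_j$, so $\max_j y_j\le3$. Since $G_{ii}\ge1/M_{ii}$, we obtain
$$
\sum_jG_{ij}d_j=y_i\le1+4\theta_i\le2(1+\theta_i)\le2G_{ii}d_i .
$$
If $u_i>0$, then (2.1) yields
$$
z_i=u_i+(G\xi)_i\ge u_i+\beta\Big(G_{ii}d_i-\sum_{j\ne i}G_{ij}d_j\Big)>0.
$$
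Likewise, $u_i<0$ implies $z_i<0$.

Each affine function $z_i(\lambda)$ changes sign at most once. An index interval of length $\ell$ therefore carries at most $\ell+1$ runs. By Lemma 3.3, the number of breakpoints is at most $2\sum_{\ell=1}^n(n-\ell+1)(\ell+1)$, which is the stated bound. ∎

We have not determined the exact exponent between two and three.

### 3.2. An Upper Bound for General Weights

In this subsection, $M$ is any positive definite tridiagonal matrix. Let $I$ be an interval of indices, and call its elements other than the first and last *interior*. We say that $\sigma\in\{\pm1\}^I$ is *admissible at $\lambda$* if there exists $y\in\mathbb R^I$ with
$$
\operatorname{sign}y=\sigma\qquad\text{and}\qquad(M_{II}y)_i+w_i\sigma_i=(Mz(\lambda))_i\quad\text{for all interior } i. \tag{3.1}
$$
Every run is admissible whenever it is present, and admissibility passes to subintervals of $I$.

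The values of $\lambda$ at which $\sigma$ is admissible form an open interval. Indeed, (3.1) defines a convex set of pairs $(\lambda,y)$, and a small change of $\lambda$ can be absorbed by a small change of $y$ because $M_{II}$ is invertible. The key observation is that few vectors are admissible simultaneously.

**Lemma 3.5.** *For each $\lambda$, at most $2|I|^2$ vectors in $\{\pm1\}^I$ are admissible at $\lambda$.*

*Proof.* The Sauer–Shelah lemma [17] states that a subset of $\{\pm1\}^\ell$ has at most $1+\ell+\binom\ell2$ elements if there are no three coordinates on which it realizes all eight patterns. This number is at most $2\ell^2$. It therefore suffices to rule out admissible vectors $\sigma$ and $\sigma'$ that equal $(-,+,-)$ and $(+,-,+)$ at indices $i<j<k$.

Let $y$ and $y'$ be the corresponding solutions of (3.1), and set $v:=y-y'$. Then $v_j>0$ and $v_i,v_k<0$. Let $J$ be the maximal interval containing $j$ on which $v>0$. All of its elements are interior.

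On $J$ we have $\sigma\ge\sigma'$, so (3.1) gives $(M_{II}v)_J\le0$. On the other hand, $v\le0$ at the two neighbors of $J$, and the off-diagonal entries of $M$ are nonpositive. Hence
$$
0\ge v_J^\top(M_{II}v)_J\ge v_J^\top M_{JJ}v_J>0,
$$
a contradiction. ∎

**Theorem 3.6.** *Let $M$ be tridiagonal and set $k:=\lceil\log_2n\rceil$. For all positive weights,*
$$
\mathcal N(M,w)\le n(n+1)\,2^{k(k+1)+1}=n^{\log_2n+O(1)} .
$$

*Proof.* Fix $x$ and $g$. Let $T_j$ be the maximum, over intervals $I$ with $|I|\le2^j$, of the number of vectors on $I$ that are admissible for some $\lambda$. Then $T_0\le2$.

Split an interval with $2\le|I|\le2^j$ into two intervals of length at most $2^{j-1}$. An admissible vector on $I$ consists of one vector on each part, and their two intervals of admissibility intersect. Charge this pair to the member whose interval has the larger left endpoint, breaking ties arbitrarily.

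The partners charged to a given vector are all admissible at points of its interval sufficiently near the left end. By Lemma 3.5, there are at most $2\cdot4^{j-1}$ of them. At most $2T_{j-1}$ vectors receive charges, so $T_j\le4^jT_{j-1}$. It follows that $T_k\le2^{k(k+1)+1}$.

There are $n(n+1)/2$ index intervals, and each carries at most $T_k$ runs. Lemma 3.3 completes the proof. ∎

### 3.3. A Lower Bound for General Weights

By Lemma 3.2, suitably scaled nodes that lie far apart influence each other almost entirely from left to right. We first construct an example in which the influence goes only in that direction.

**Definition 3.7 (Cascade).** Let $\Lambda\subset\mathbb R$ be finite. A *cascade* of size $N$ on $\Lambda$ is a list of triples $(v_i,\zeta_i,\sigma_i)$, $1\le i\le N$, where $v_i>0$, the function $\zeta_i:\mathbb R\to\mathbb R$ is affine, and $\sigma_i:\Lambda\to\{\pm1\}$. Its *residuals* are
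$$
R_i(\lambda):=\zeta_i(\lambda)-\sum_{j\le i}v_j\sigma_j(\lambda),
$$
and its *output* is $\sum_{j\le N}v_j\sigma_j(\lambda)$. It has *margin* $\mu$ if $\sigma_iR_i\ge\mu$ on $\Lambda$ for all $i$.

The next lemma builds a cascade that reads the digits of $\lambda$ in a mixed radix. Each additional digit requires two copies of the preceding cascade.

**Lemma 3.8.** *For every integer $K\ge1$, there exist a set $\Lambda$ with $2^{K(K+1)/2}$ elements and a cascade on $\Lambda$ with output $\lambda$, margin $\frac12$, size at most $K2^K$, and $\sum_iv_i\le2^{6K^2}$.*

*Proof.* Define place values by $\pi_K:=1$ and $\pi_{k-1}:=2^{k+3}\pi_k$. Let $\Lambda$ consist of the numbers
$$
\lambda=\sum_{k=1}^K\alpha_k\pi_k,\qquad\alpha_k\text{ an odd integer with }|\alpha_k|\le2^k-1 .
$$
Write $\lambda_k:=\sum_{j\le k}\alpha_j\pi_j$ and $\rho_k:=\lambda-\lambda_k$. Downward induction from $\rho_K=0$ gives
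$$
|\rho_k|\le\pi_k/8 . \tag{3.2}
$$
In particular, $\lambda$ determines its digits. The $k$-th digit takes $2^k$ values, so $|\Lambda|=2^{K(K+1)/2}$.

We construct cascades $\mathcal S_k$ with output $\lambda_k$ and margin $\pi_k/2$, starting from the empty cascade $\mathcal S_0$. Let $(v_i,\zeta_i,\sigma_i)$ be the elements of $\mathcal S_{k-1}$, with residuals $R_i$. Then $\mathcal S_k$ is the concatenation of the following three lists.

**First list.** Take the elements $(2v_i,2\zeta_i,\sigma_i)$. They have margin $\pi_{k-1}$ and contribute $2\lambda_{k-1}$ to the output.

**Second list.** Set $\ell:=2^k-1$ and $e:=(\alpha_k+\ell)/2\in\{0,\dots,\ell\}$. For $j=1,\dots,\ell$, take the weight $\pi_k$ and the affine function $2\lambda-(3j-2\ell-1)\pi_k$. Take the sign $+1$ if $j\le e$ and $-1$ otherwise. These elements contribute $(2e-\ell)\pi_k=\alpha_k\pi_k$ to the output.

The first $j$ signs sum to $j$ if $j\le e$, and to $2e-j$ otherwise. Since $2\lambda-2\lambda_{k-1}=(4e-2\ell)\pi_k+2\rho_k$, the $j$-th residual is
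$$
\begin{cases}(4(e-j)+1)\pi_k+2\rho_k&\text{if } j\le e,\\ (2(e-j)+1)\pi_k+2\rho_k&\text{if } j>e.\end{cases}
$$
By (3.2), it has the required sign and magnitude at least $3\pi_k/4$.

**Third list.** Take the elements $(v_i,\,2\lambda-\zeta_i,\,-\sigma_i)$. They contribute $-\lambda_{k-1}$ to the output, and their residuals are
$$
-R_i+2\lambda-2\lambda_{k-1}-\alpha_k\pi_k=-R_i+\rho_{k-1}+\rho_k .
$$
By (3.2), their margin is at least $\pi_{k-1}/2-\pi_{k-1}/4\ge\pi_k/2$.

The total output is $2\lambda_{k-1}+\alpha_k\pi_k-\lambda_{k-1}=\lambda_k$, which completes the induction.

The sizes satisfy $N_k=2N_{k-1}+2^k-1$, so $N_K\le K2^K$. The total weights satisfy $V_k\le3V_{k-1}+\pi_0$, where $\pi_0=2^{K(K+7)/2}$. Hence $V_K\le4^K\pi_0\le2^{6K^2}$. ∎

We now place this cascade on the mesh. The unused nodes supply the constant terms of the functions $\zeta_i$, which allows us to take $g=0$.

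**Theorem 3.9.** *Let Assumption 3.1 hold and suppose that $n>4K^32^K$ for an integer $K\geq1$. Then there exist positive weights $w$ and $x\in\mathbb R^n$ such that $r\mapsto\operatorname{Prox}_{r\phi}(x)$ has at least $2^{K(K+1)/2-1}$ breakpoints. Consequently,*
$$
\max_w\mathcal N(M,w)\ge n^{\frac12\log_2n-O(\log\log n)} .
$$

*Proof.* Take the cascade from Lemma 3.8. Since its output is $\lambda$, its sign vectors are pairwise distinct. After translating the parameter, we may assume that $\Lambda\subset(0,\infty)$.

Set $p:=4K^2$ and assign the $i$-th element of the cascade to the node $pi<n$. Call these nodes *active*. Define $w_{pi}:=v_i/\psi_{pi}$, and define $x_{pi}$ and $y_{pi}$ by
$$
\chi_{pi}\,\zeta_i(\lambda)=\lambda x_{pi}-y_{pi}.
$$
Set $y_{pi+1}:=M_{pi,pi}\,y_{pi}/c_{pi}$ and let all other entries of $y$ be zero. Then $f:=My$ vanishes at the active nodes.

For $\lambda\in\Lambda$, consider
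$$
\xi:=f+\sum_jw_{pj}\sigma_j(\lambda)\mathbf e_{pj}\qquad\text{and}\qquad u:=\lambda x-G\xi,
$$
where the remaining entries of $x$ are still to be chosen. By Lemma 3.2,
$$
\frac{u_{pi}}{\chi_{pi}}=R_i(\lambda)-\sum_{j>i}\frac{\psi_{pi}\,\chi_{pj}}{\psi_{pj}\,\chi_{pi}}\,v_j\sigma_j(\lambda).
$$
The sum has magnitude at most $4^{-p}\,2^{6K^2}\le\frac14$. Since the margin is $\frac12$, we conclude that $\operatorname{sign}u_{pi}=\sigma_i(\lambda)$.

These finitely many strict inequalities survive a small perturbation of $f$. We may therefore assume that $f_j\ne0$ at every inactive node $j$, and we set $w_j:=|f_j|$ there. The entry $x_j$ affects only $u_j$. Give it the sign of $f_j$ and a magnitude so large that $\operatorname{sign}u_j=\operatorname{sign}f_j$ for all $\lambda\in\Lambda$.

Now (2.1) holds, so $u=\operatorname{Prox}_\phi(\lambda x)$ for every $\lambda\in\Lambda$. The path has at least $2^{K(K+1)/2}$ sign vectors, and Lemma 2.1 gives the first claim. The largest permitted $K$ is $\log_2n-O(\log\log n)$, which gives the second. ∎

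Theorems 3.6 and 3.9 determine the logarithm of the worst case to within a factor $2+o(1)$. We do not know the sharp constant. The weights in Theorem 3.9 span an exponentially large range, but they can be moved into the matrix.

**Corollary 3.10.** *Among designs $A$ with $n$ columns for which $A^\top A$ is tridiagonal and positive definite, the largest number of breakpoints of a Lasso path*
$$
r\mapsto\operatorname*{arg\,min}_\theta\big\{\tfrac12\|A\theta-b\|_2^2+r\|\theta\|_1\big\}
$$
*is $n^{\Theta(\log n)}$.*

*Proof.* The upper bound is Theorem 3.6 with $M=A^\top A$. For the lower bound, apply Theorem 3.9 and substitute $\theta=Wy$, $A=M^{1/2}W^{-1}$ and $b=M^{1/2}x$. ∎

## 4. Two-Dimensional Meshes

Divide the unit square into squares of side $h=1/(q+1)$, where $q\ge6$, and cut each along its rising diagonal. Label the $n=q^2$ interior nodes by $(i,j)$ with $1\le i,j\le q$. Two nodes are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$.

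The mass matrix is $M=\frac{h^2}{12}(6I+A)$, where $A$ is the adjacency matrix. In (2.3), the factor $h^2/12$ can be absorbed into $b$, so we compute with $6I+A$.

### 4.1. Exponentially Many Breakpoints

We use three consecutive triangles around a node to reverse the sign of the coupling between two of its neighbors. Many copies of this configuration are placed along a path that winds through the mesh.

Set $\mu:=\lfloor q/3\rfloor$. The path traverses the rows $j=1,4,\dots,3\mu-2$ in alternating directions, beginning to the right.

- A rightward row $j$ uses the columns $2,\dots,q-1$. It is joined to the next row through $(q,j+1)$ and $(q,j+2)$.
- A leftward row $j$ uses the columns $q,\dots,1$. It is joined to the next row through $(1,j+1)$ and $(1,j+2)$.

Two nodes of this path are adjacent only if they are consecutive.

In each traversed row $j$ and for $1\le l\le\mu-1$, call $(3l,j)$ a *hub* and attach the two *rim* nodes $(3l,j+1)$ and $(3l+1,j+1)$. Each rim node is adjacent to the hub, to the other rim node, and to one of the two path neighbors of the hub. It is adjacent to no other path or rim node. There are $F:=\mu(\mu-1)$ hubs.

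Call the remaining path nodes *joints*, and number them $0,\dots,N$ in order. The $k$-th *link* connects joints $k-1$ and $k$. It is either a single edge or a *fan*, consisting of a hub and its two rim nodes.

In (2.3), take $C_i=\mathbb R_+$ at the hubs, $C_i=\mathbb R$ at the joints and rim nodes, and $C_i=\{0\}$ elsewhere. Fix $\Theta\ge2000$. Let $b(t)$ equal $t$ at joint $0$, equal $L_k:=\Theta^{N-k}$ at joint $k\ge1$, and vanish elsewhere.

Write $s_k$ for the value of $y$ at joint $k$, and set
$$
\tau_k:=s_{k-1}+s_k,\qquad v_k:=\begin{cases}\tau_k&\text{if link $k$ is an edge,}\\ \max\{\tau_k/35,\,-\tau_k/10\}&\text{if link $k$ is a fan,}\end{cases} \tag{4.1}
$$
with $v_{N+1}:=0$. The hubs and rim nodes can be eliminated explicitly.

**Lemma 4.1.** *There are constants $\gamma_k\in[4,6]$ such that $s_0,\dots,s_N$ are the joint values of $y(t)$ if and only if*
$$
\gamma_0s_0+v_1=t\qquad\text{and}\qquad v_k+\gamma_ks_k+v_{k+1}=L_k\quad(1\le k\le N). \tag{4.2}
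$$
*If link $k$ is a fan, then its hub has the value $a_k=\max\{0,-\frac3{20}\tau_k\}$.*

*Proof.* Consider a fan with joint values $s,s'$, hub value $a$ and rim values $\varrho,\varrho'$, and let $\tau=s+s'$. The rim equations are
$$
6\varrho+\varrho'+s+a=0\qquad\text{and}\qquad6\varrho'+\varrho+s'+a=0.
$$
They give $\varrho=\tau/35-s/5-a/7$, and the same formula holds for $\varrho'$ with $s'$ in place of $s$.

The derivative of the objective at the hub is
$$
6a+\tau+\varrho+\varrho'=\tfrac{40}7a+\tfrac67\tau,
$$
so complementarity gives $a=\max\{0,-\frac3{20}\tau\}$. The fan therefore contributes
$$
a+\varrho=\max\{\tau/35,-\tau/10\}-s/5
$$
to the equation at the joint with value $s$. An edge contributes $s'=\tau-s$. Adding the diagonal term $6s$ gives (4.2). By convexity, these conditions are necessary and sufficient. ∎

At a fan, each positive value of $v_k$ has two preimages in (4.1). Solving (4.2) backward thus offers a free binary choice at every fan.

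**Lemma 4.2.** *The following statements hold.*

1. *Suppose that $y(t)$ satisfies $|s_N|\le1/\Theta$. Then, at every fan, either $a_k=0$ or $\big|\frac{2a_k}{3L_k}-1\big|\le602/\Theta$.*
2. *For every set of fans, there exists $t\in[-\Theta^N,\Theta^N]$ such that $y(t)$ has $s_N=0$ and its positive hubs are exactly those of the chosen fans.*

*Proof.* Let $1\le k\le N$ and suppose that
$$
|s_k|\le100L_k/\Theta\qquad\text{and}\qquad|v_{k+1}|\le2L_k/\Theta . \tag{4.3}
$$
The $k$-th equation of (4.2) gives
$$
|v_k-L_k|\le602L_k/\Theta\le L_k/2. \tag{4.4}
$$
Hence $0<v_k\le\frac32L_k$ and $|s_{k-1}|\le35v_k+|s_k|\le100L_k$. This is (4.3) for $k-1$, where $L_0:=\Theta^N$.

If $|s_N|\le1/\Theta$, then (4.3) holds for $k=N$, and so (4.4) holds for all $k$. Since $a_k$ equals either $0$ or $\frac32v_k$, the first statement follows.

For the second statement, set $s_N=0$ and proceed through $k=N,\dots,1$. Define $v_k$ by (4.2), which makes it positive by (4.4). Set $\tau_k=-10v_k$ at a chosen fan, $\tau_k=35v_k$ at any other fan, and $\tau_k=v_k$ at an edge. Then set $s_{k-1}=\tau_k-s_k$, so that (4.1) holds and the estimates continue.

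Finally, define $t$ by the first equation of (4.2). By (4.3) with $k=0$, we have $|t|\le\Theta^N$. Lemma 4.1 shows that we have constructed $y(t)$, and that $a_k>0$ exactly at the chosen fans. ∎

**Theorem 4.3.** *For the mass matrix of this section and all positive weights $w$,*
$$
2^{n/9-O(\sqrt n)}=2^{F-1}\le\mathcal N(M,w)<3^n .
$$

*Proof.* Apply Lemma 2.2 with $J=[-\Theta^N,\Theta^N]$. The vector $o$ vanishes at the hubs, so Lemma 4.2 shows that $u$ has at least $2^F$ sign vectors. Both bounds now follow from Lemma 2.1. ∎

In particular, the theorem covers the lumped $L^1$ norm. The data $x$ and $g$ resolve exponentially different scales, so the result describes the worst case rather than typical behavior.

### 4.2. Exact Cauchy Search

Having many breakpoints does not by itself exclude a fast search that skips most of them. We now show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method finds the best point on the path. As in [2], the trust-region model is
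$$
m(y):=\tfrac12\langle y-x,B(y-x)\rangle+\langle g,y-x\rangle+\phi(y),
$$
where $B$ is self-adjoint, and the step length is confined to an interval $[r_{\min},r_{\max}]$. We take the trust-region radius large enough to be inactive.

**Theorem 4.4.** *Let $M$ be the mass matrix of this section and let $\phi$ be the lumped $L^1$ norm with a fixed rational $\beta>0$. Given rational $x$, $g$, $B$ and $\vartheta$, it is NP-hard to decide whether*
$$
\min_{r\in[1/2,\,1]}m(\bar x(r))\le\vartheta .
$$
*This holds even if $B$ is positive semidefinite with rank at most two.*

*Proof.* We reduce from the NP-complete SUBSET SUM problem, which asks whether some subset of given positive integers sums to a given integer $\alpha_0$.

Choose the smallest $q\geq 6$ that provides a separate fan for each of the integers. Let $\alpha_k$ be the integer assigned to link $k$, with $\alpha_k=0$ at unused fans. Set $\Theta:=5000\sum_{\text{fans}}\alpha_k$ and define the affine functions
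$$
\ell_1(y):=\Theta s_N,\qquad\ell_2(y):=\sum_{\text{fans }k}\alpha_k\frac{2a_k}{3L_k}-\alpha_0 .
$$
Let $E:=\ell_1^2+\ell_2^2$. If the instance is solvable, then Lemma 4.2 gives $t\in J:=[-\Theta^N,\Theta^N]$ with $E(y(t))\le\frac1{64}$. Otherwise, every $t$ has $|\ell_1|>1$ or $|\ell_2|\ge\frac78$, and so $E(y(t))\ge\frac34$.

Construct $x$ and $g$ from (2.4). Fix a joint $i$ and a node $j$ with $C_j=\{0\}$. The entry $b_j$ does not affect $y$. By adding $t\mathbf e_j$ to $b(t)$ if necessary, we can arrange that $x_j\ne0$. By increasing $o_i$ if necessary, we can also arrange that $(Mg)_i+w_i\ne0$.

For $r\in[\frac12,1]$, Lemma 2.2 and (2.1) show that the step $p:=\bar x(r)-x$ satisfies
$$
p_j=-x_j,\qquad(Mp)_i=-r\big((Mg)_i+w_i\big),\qquad p+x=r\delta(y+o),
$$
where $y=y(t(1/r))$. The first two identities express $1$ and $r$ as fixed linear functions of $p$. The third then does the same for $ry$. Thus $r\ell_1(y)$ and $r\ell_2(y)$ are fixed linear functions of $p$.

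Let $Q>0$ bound $|\langle g,p\rangle+\phi(\bar x(r))|$ on $[\frac12,1]$. By the preceding paragraph, there is a positive semidefinite self-adjoint $B$ of rank at most two such that
$$
\tfrac12\langle p,Bp\rangle=32\,Q\,r^2E(y)\qquad\forall\, r\in[\tfrac12,1].
$$
The minimum of the model is at most $\frac32Q$ if the instance is solvable, and at least $5Q$ otherwise. We take $\vartheta=2Q$.

It remains to check the size of the reduction. We have $N\le n$, so $\Theta^N$ has polynomially many bits. The bounds $\|y(t)\|_2\le\|M^{-1}\|_2\|b(t)\|_2$ and $\|\bar x(r)\|_M\le\|x-rg\|_M$ provide rational choices of $o$, $\delta$ and $Q$ with polynomially many bits. All other data are obtained by rational linear algebra. ∎

## Appendix A. A Quadratic Lower Bound

We prove the lower bound in Theorem 3.4. The first part of the mesh produces an oscillation, and each swing makes the nodes of the second part enter or leave the support one at a time. For a quadratic example in the related setting of the weighted fused Lasso, see [3].

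**Proposition A.1.** *Let Assumption 3.1 hold. For all positive weights $w$ and all $1\le k\le n$, we have $\mathcal N(M,w)\ge k(n-k+1)$.*

*Proof.* By Lemma 2.2, it suffices to construct a path (2.3) with this many breakpoints in $(0,k)$. Take $C_i=(-1)^{i+1}\mathbb R_+$ for $i<k$ and $C_i=\mathbb R_+$ for $i\ge k$.

**The first $k$ nodes.** Let $y^{(i)}(t)$ solve (2.3) with all coordinates beyond the $i$-th fixed at zero. Set $R_1:=b_1$ and $R_i:=b_i+c_{i-1}y^{(i-1)}_{i-1}$. After minimizing over the first $i-1$ coordinates, the objective defining $y^{(i)}$ is a strictly convex function of $y_i$ with derivative $-R_i$ at zero. Hence $y_i^{(i)}$ has the sign of $R_i$ if $C_i$ permits that sign, and it is zero otherwise.

We choose $b_1,\dots,b_k$ so that
$$
\operatorname{sign}R_i(j)=(-1)^{\min\{i,j\}}\qquad\text{for } j=0,\dots,k. \tag{A.1}
$$
Begin with $b_1(t)=\frac12-t$. Suppose that (A.1) holds for some $i<k$. Then $y^{(i)}_i(j)$ has sign $(-1)^j$ if $j<i$ and $i-j$ is odd, and it vanishes for all other $j$. Therefore
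$$
b_{i+1}(t)=\varepsilon_i(-1)^{i+1}\big(t-i-\tfrac12\big)
$$
gives (A.1) for $i+1$ when $\varepsilon_i>0$ is sufficiently small.

**The remaining nodes.** Set $b_i=-\varepsilon$ for $i>k$, where $\varepsilon\ge0$. Near an odd $j$ we have $R_k<0$, so $y=y^{(k-1)}$ satisfies the optimality conditions. In particular, $y_k=\dots=y_n=0$ there.

Now let $j$ be even and $\varepsilon=0$. If $y_k(j)=0$, then $(b-My)_k\ge R_k(j)>0$, contradicting optimality. Similarly, if $i\ge k$, $y_i>0$ and $y_{i+1}=0$, then $(b-My)_{i+1}\ge c_iy_i>0$, which is again impossible. Thus $y_k,\dots,y_n$ are positive at every even $j$. By continuity, we can fix $\varepsilon>0$ for which this remains true.

**Counting breakpoints.** Suppose that $i\ge k$ and $y_{i+1}>0$. Let $I$ be the longest interval starting at $i+1$ on which $y>0$. The equations on $I$ give
$$
0<y_I^\top M_{II}y_I\le y_{i+1}(c_iy_i-\varepsilon),
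$$
and so $y_i>\varepsilon/c_i$.

Move $t$ from an even integer in $[0,k]$ toward a neighboring odd one. The last inequality shows that $y_n,y_{n-1},\dots,y_k$ first vanish at distinct parameter values, all strictly between the two integers. Each of these values is a breakpoint, since a nonnegative function that vanishes there and is positive on one side cannot be locally affine. Each of the $k$ unit intervals therefore contains at least $n-k+1$ breakpoints. ∎
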